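# The Value of Communication for Controlling Stochastic Cybersecurity Dynamics with Small Attack Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control of preventive and reactive cyber defense dynamics in its exact stochastic form, where a compromise is observed only when it is detected and cleaned. The cost is the long-run defense effort plus damage, per node. We consider directed networks of any size $n$ whose weighted degrees stay below the highest cleaning rate by a fixed margin. The pull-based attack rate $\alpha$ and the push-based attack rates $\gamma_{uv}$ tend to zero, and the damage rate is of order $1/\alpha$. We prove that no communication-free policy does asymptotically better than the best constant rates of the linearized probability-state model. Sharing all detections saves at most $O(\mathcal I)+o(1)$, where $\mathcal I=\frac1n\sum_{u,v}\gamma_{uv}^2/(\alpha+\gamma_{uv})$. If the range of cleaning rates is wide enough, this bound is attained up to a logarithmic factor, so communication is asymptotically worthless exactly when $\mathcal I\to0$. For symmetric attack rates, a Zeno-free switching rule asymptotically attains the communication-free optimum without any knowledge of the network.

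## 1 Introduction

Intensive monitoring of a computer is expensive, and an unnoticed compromise is more expensive still. A defender must therefore decide where and when to monitor intensively, usually with no evidence except the compromises found so far.

Cybersecurity dynamics [1] studies such decisions at the level of a whole network. For the preventive and reactive defense model [2, 3], Liu, Lu and Lang [4] let each node switch between a cheap and an expensive reactive defense according to its own state. Their analysis concerns the *probability-state*, which solves a deterministic mean-field equation and cannot be measured. They treat the Boolean *sample-state* by simulation, and they ask whether other rules can save more resources. This leads to two questions about the actual random process. What is the least cost of defending it? How much is lost when every node acts alone?

### 1.1 Our Contributions

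We answer both questions for small attack rates and uniformly bounded weighted degrees, with no other restriction on the topology. Unlike [4], we allow pull-based attacks to continue forever, so we minimize long-run effort plus damage. The precise setting, including the degree assumption (A) and the range assumption (B), is in Section 2.2.

Let $J_{\rm loc}$ be the optimal cost when each node sees only its own detections, and let $J_{\rm cen}$ be the optimal cost when all detections are shared instantly. Both are values of partially observed control problems with $2^n$ hidden states. Let $J^*$ be the optimal cost of constant rates in the linearized probability-state model. Our main result is that, as the attack rates tend to zero,

$$J_{\rm loc}=J^*-o(1),\qquad \frac{c\,\mathcal I}{\log(e+1/\mathcal I)}-o(1)\ \le\ J_{\rm loc}-J_{\rm cen}\ \le\ C\,\mathcal I+o(1).$$

These estimates are uniform over all directed networks satisfying (A). The lower estimate on the gap also needs (B). See Theorems 2–4 and Corollary 1.

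If all edges have the same rate $\gamma$ and the mean weighted degree stays bounded away from zero, then $\mathcal I\to0$ means $\gamma/\alpha\to0$. Sharing detections is then worthless exactly when one compromised neighbor is much less dangerous than the outside world. This is so even if most compromises come from neighbors.

For symmetric attack rates we also give a Zeno-free rule whose cost in the exact process is at most $J^*$ (Theorem 1). It switches between two defense settings, uses only a node's own detections, and needs no information about the network.

### 1.2 Related Work

Optimal constant rates in mean-field epidemic models are computed by geometric programming in [5] and by distributed algorithms in [6]. Mai, La and Battou [7] minimize investment plus infection cost under persistent outside attacks, which is the objective closest to ours. Walsh et al. [8] eliminate a mean-field epidemic by decentralized gains that need no knowledge of the network. These works do not bound the performance of feedback policies for the random process. Keliger and Horváth [9] prove that the mean-field approximation of an uncontrolled process is accurate over finite horizons when edge weights are small.

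For the random process, Borgs et al. [10] analyze curing rates proportional to the degree or to the number of infected neighbors, and Drakopoulos, Ozdaglar and Tsitsiklis [11] study curing with full observation. Hoffmann and Caramanis [12] prove a lower bound for noisy observations on binary trees. Watkins, Nowzari and Pappas [13] combine inference with feedback, and Collins et al. [14] give a mean-field heuristic for a partially observed network defense problem. Contact tracing is studied in particular models in [15, 16]. We know of no earlier result that determines, on general networks, when shared detections improve the optimal cost.

Some of our tools are borrowed. Comparing time-varying and constant coefficients through the logarithm of the state appears in [17]. Theorem 1 combines online gradient descent [18] with an inequality of the kind used for smooth games [19], and its growing time windows are suggested by [4].

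### 1.3 Paper Outline

Section 2 describes the model and the problem. Section 3 designs and analyzes the switching rule. Section 4 bounds the cost of all policies from below. Section 5 constructs a policy that profits from shared detections. Section 6 concludes with open problems.

## 2 Problem Statement

### 2.1 Review of Preventive and Reactive Defense Dynamics

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,n\}$. The sample-state $\chi_v(t)$ is $1$ if $v$ is *compromised* and $0$ if $v$ is *secure*. The initial state is arbitrary and fixed.

Pull-based attacks have parameter $\alpha\in(0,1)$. Push-based attacks along $(u,v)\in E$ have parameter $\gamma_{uv}\in(0,1]$, and $\gamma_{uv}=0$ for other pairs. A secure node $v$ becomes compromised at rate

$$\theta_v(\chi)=1-(1-\alpha)\prod_u(1-\gamma_{uv}\chi_u).$$

A compromised node becomes secure at rate $\beta_v(t)$, and we call this transition a *detection*. The probability-state equations of [3, 4] result from replacing each $\chi_u$ by a probability.

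Put $K_{vu}=\gamma_{uv}$ and $\bar\theta_v(\chi)=\alpha+(K\chi)_v$. Telescoping the product, as in [4], gives

$$\theta_v=\alpha+\sum_u\gamma_{uv}q_{uv}\chi_u,\qquad q_{uv}=(1-\alpha)\prod_{w<u}(1-\gamma_{wv}\chi_w)\in[1-\theta_v,1].\tag{1}$$

In particular, $\alpha\le\theta_v\le\min(1,\bar\theta_v)$ and $\bar\theta_v-\theta_v\le\bar\theta_v^2$.

### 2.2 Problem Statement: Controlling the Dynamics from Detections

Fix $0<\beta_-<\beta_+$. A node that could read $\chi_v(t)$ would need the expensive rate $\beta_+$ only while compromised. We assume instead that a compromise stays hidden until it is detected.

A *centralized policy* chooses each $\beta_v(t)\in[\beta_-,\beta_+]$ as a measurable function of $t$, an independent random seed common to all nodes, and the times and places of all detections before $t$. A *local policy* is one in which $\beta_v(t)$ uses only $t$, the seed and the detections at $v$. Both kinds may be designed with full knowledge of the network. Rules that switch between $\beta_-$ and $\beta_+$ are special cases.

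A compromised node causes damage at rate $h>0$. The cost of a policy is

$$J=\limsup_{T\to\infty}J_T,\qquad J_T=\frac1{nT}\,\mathbb E\int_0^T\sum_v\big(\beta_v(t)+h\chi_v(t)\big)\,dt.$$

For a switching rule, the first term is an affine function of the fraction of time spent at $\beta_+$, which is the cost used in [4]. We write $J_{\rm cen}$ and $J_{\rm loc}$ for the infima of $J$ over the two classes.

Put $\iota=\sqrt{\alpha h}$ and $\varepsilon=\alpha/\iota$, so that $h=\iota/\varepsilon$. Define

$$J^*=\min\Big\{\frac1n\sum_v(b_v+\iota x_v):\ b\in[\beta_-,\beta_+]^n,\ x>0,\ (B-K)x\ge\iota\mathbf 1\Big\},\tag{2}$$

where $B=\operatorname{diag}(b)$. If the program is feasible, its minimum is attained by compactness. From now on $(b,x)$ denotes a minimizer.

Feasibility makes $B-K$ a nonsingular M-matrix, so its inverse is nonnegative and its eigenvalues have positive real parts [20, Ch. 6]. Hence $x=\iota(B-K)^{-1}\mathbf 1$. Under the constant rates $b$ we have $\frac{d}{dt}\mathbb E\chi\le\alpha\mathbf 1+(K-B)\mathbb E\chi$, so $\limsup_t\mathbb E\chi(t)\le\varepsilon x$. Therefore

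$$J_{\rm cen}\le J_{\rm loc}\le J^*.\tag{3}$$

We use two assumptions.

- **(A)** All row and column sums of $K$ are at most $\Delta$, where $\Delta<\beta_+$.
- **(B)** $\beta_-<\iota$ and $\iota+\Delta+\Delta^2/\iota<\beta_+$.

Our asymptotic statements fix $\beta_-,\beta_+,\iota,\Delta$ and let $\sigma=\alpha+\max_{u,v}\gamma_{uv}$ tend to zero. Thus $h=\iota^2/\alpha$, which keeps effort and damage comparable. Weighted degrees can remain of order one, and no relation between $\alpha$ and the $\gamma_{uv}$ is imposed.

The *tracing index* of the network is

$$\mathcal I=\frac1n\sum_{u,v}\gamma_{uv}r_{uv},\qquad r_{uv}=\frac{\gamma_{uv}}{\alpha+\gamma_{uv}}.$$

### 2.3 Notations

| Symbol | Meaning |
|---|---|
| $\chi_v$, $\lvert\chi\rvert$ | sample-state of $v$; number of compromised nodes |
| $\theta_v$, $\bar\theta_v$ | compromise rate and its linear upper bound |
| $\iota$, $\varepsilon$ | $\sqrt{\alpha h}$ and $\sqrt{\alpha/h}$ |
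| $(b,x)$, $J^*$ | a minimizer and the value of (2) |
| $\sigma$, $\mathcal I$ | size of the attack rates; tracing index |
| $c$, $C$ | positive constants depending only on $\beta_-,\beta_+,\iota,\Delta$, which may change between lines |

## 3 A Detection-based Parameter Switching Method

### 3.1 Designing the Switching Rule

Detections per unit of effort estimate the fraction of time a node is compromised. The rule raises the effort when this estimate exceeds $\varepsilon$ and lowers it otherwise.

**Definition 1 (detection-based switching rule).** Divide time into consecutive windows, where window $k$ has length $k$. Each node $v$ starts with $b_v^1=\beta_+$ and acts as follows in window $k$.

1. Divide the window into cycles of length $1/k$. Use $\beta_+$ for the first fraction $(b_v^k-\beta_-)/(\beta_+-\beta_-)$ of each cycle and $\beta_-$ for the rest.
2. Count the detections $N_v$ at $v$ in the window, and put $\widehat i_v=\min\{1,N_v/(kb_v^k)\}$.
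3. Let $b_v^{k+1}$ be the point of $[\beta_-,\beta_+]$ nearest to $b_v^k+k^{-1/2}\big(\widehat i_v^{\,2}/\varepsilon^2-1\big)$.

A node switches at most $2k^2$ times in window $k$, so the rule is Zeno-free. It uses only $\beta_-$, $\beta_+$ and $\varepsilon$.

### 3.2 Analyzing the Switching Rule

The next theorem does not need small attack rates.

**Theorem 1.** *Suppose that $K$ is symmetric and its largest eigenvalue is less than $\beta_+$. Then the rule of Definition 1 satisfies $J_T\le J^*+C_0T^{-1/4}$ for all $T\ge1$, where $C_0$ depends only on $\alpha,h,\beta_-,\beta_+$.*

*Proof.* The eigenvalue condition makes (2) feasible. In this proof $C_0$ may change between lines. Fix window $k$, and write $X\approx X'$ if $\mathbb E|X-X'|\le C_0k^{-1/2}$. All integrals are over this window. Put

$$y_v=\frac1{\varepsilon k}\int\chi_v\,dt\in[0,1/\varepsilon].$$

The cost incurred in the window is exactly $k\sum_v(b_v^k+\iota y_v)$.

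Let $L_v$ count the compromises of $v$ in the window, so that $|L_v-N_v|\le1$. The martingale increments $N_v-\int\beta_v\chi_v\,dt$ and $L_v-\int(1-\chi_v)\theta_v\,dt$ have variance at most $C_0k$. The set of times with $\chi_v=1$ consists of at most $N_v+1$ intervals. Over any interval, the integral of $\beta_v-b_v^k$ has absolute value at most $\beta_+/k$. Hence $N_v/k\approx\varepsilon b_v^ky_v$, and so

$$\widehat i_v\approx\varepsilon y_v,\qquad b_v^ky_v\le\iota+(Ky)_v+\rho_v\quad\text{with }\rho_v\approx0.\tag{4}$$

The matrix $B-K$ is symmetric and positive definite. Completing the square gives

$$nJ^*=\sum_vb_v+\iota^2\mathbf 1^{\mathsf T}(B-K)^{-1}\mathbf 1\ \ge\ \sum_vb_v+2\iota\sum_vy_v-y^{\mathsf T}(B-K)y.$$

Multiply the inequality in (4) by $y_v$, sum over $v$, and eliminate $y^{\mathsf T}Ky$. We obtain

$$\sum_v(b_v^k+\iota y_v)-nJ^*\le\sum_v(b_v^k-b_v)(1-y_v^2)+\sum_vy_v\rho_v.\tag{5}$$

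Now fix $v$, and put $d_k=b_v^k-b_v$ and $g_k=1-\widehat i_v^{\,2}/\varepsilon^2$. Both are bounded, and $g_k\approx1-y_v^2$. Projection onto $[\beta_-,\beta_+]$ does not increase the distance to $b_v$, so $d_{k+1}^2\le(d_k-k^{-1/2}g_k)^2$. Summation by parts gives

$$\sum_{k\le m}kd_kg_k\le\frac12\sum_{k\le m}\Big(k^{3/2}(d_k^2-d_{k+1}^2)+k^{1/2}g_k^2\Big)\le C_0m^{3/2}.$$

By (5), the expected cost per node of the first $m$ windows is at most $J^*m(m+1)/2+C_0m^{3/2}$. An unfinished window adds at most $C_0m$. Since $T$ is of order $m^2$, the claim follows. ∎

### 3.3 An Example

Let $K$ be symmetric, with weighted degrees $d_v=\sum_u\gamma_{uv}$ of mean $\bar d$. Suppose that $\beta_-\le\iota$ and $\iota+d_v\le\beta_+$ for all $v$. Since $t+1/t\ge2$ for $t>0$, every feasible point of (2) satisfies

$$\sum_v(b_v+\iota x_v)\ge\iota\sum_v(x_v^{-1}+x_v)+\sum_{u,v}\gamma_{uv}\frac{x_u}{x_v}\ge n(2\iota+\bar d).$$

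Equality holds for $x=\mathbf 1$ and $b_v=\iota+d_v$, so $J^*=2\iota+\bar d$. The largest eigenvalue of $K-B$ is then $-\iota$. Thus $\iota$ plays the role of the target convergence speed in [4].

The undirected experiment in [4] has $\beta_-=0.1$, $\beta_+=0.8$, $\iota=0.5$ and weighted degrees at most $0.162$. These values satisfy (A) and (B).

## 4 Limits of Feedback Control

We assume (A) throughout this section.

### 4.1 Reducing the Problem to One Time Window

Put $l=\iota(B-K^{\mathsf T})^{-1}\mathbf 1$ and $p_v=x_vl_v$. Then

$$b_vx_v=\iota+(Kx)_v,\qquad b_vl_v=\iota+(K^{\mathsf T}l)_v,\qquad\sum_vx_v=\sum_vl_v.\tag{6}$$

**Lemma 1.** *We have $J^*\le C$ and $c\le x_v,l_v\le C$. Moreover,*

$$(1-p_v)(\beta-b_v)\ge0\quad\text{for all }\beta\in[\beta_-,\beta_+].\tag{7}$$

*Proof.* The constant vectors with entries $\beta_+$ and $\iota/(\beta_+-\Delta)$ are feasible in (2), so $J^*\le C$. The derivative of $\sum_vb_v+\iota^2\mathbf 1^{\mathsf T}(B-K)^{-1}\mathbf 1$ with respect to $b_v$ is $1-p_v$. This gives (7).

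By (6), $x_v,l_v\ge\iota/\beta_+$. Let $x_v$ be the largest entry of $x$. If $b_v<\beta_+$, then $p_v\le1$ and $x_v\le\beta_+/\iota$. If $b_v=\beta_+$, then (6) gives $x_v\le\iota/(\beta_+-\Delta)$. The same argument bounds $l$. ∎

The next lemma is a dual bound for (2). Its loss is linear in the number of nodes and the edge weight that are removed.

**Lemma 2.** *Let $D\ge2(1+\Delta)$ and $a=\alpha/D$. For every $U\subseteq V$, all $z_v\ge0$ and all $k_{uv}\in[0,\gamma_{uv}]$,*

$$\sum_{v\in U}\Big[p_v\frac{\alpha-a+\sum_{u\in U}k_{uv}z_u}{z_v+a}+hz_v\Big]\ge\sum_{v\in V}(p_vb_v+\iota x_v)-C\Big(\frac nD+|V\setminus U|+\sum_{u,v\in U}(\gamma_{uv}-k_{uv})\Big).$$

*Proof.* Put $\delta=(1+\Delta)/D\le1/2$. Define $y_v$ by $z_v+a=\varepsilon x_ve^{y_v}$ on $U$, and put $y_v=0$ elsewhere. Set $k_{uv}=0$ unless $u,v\in U$.

Each numerator is at least $(1-\delta)\alpha+\sum_uk_{uv}(z_u+a)$, and $ha=\iota^2/D$. Up to an error $C(n/D+|V\setminus U|)$, the left side is therefore at least

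$$S=\iota\sum_{v\in V}\big[(1-\delta)l_ve^{-y_v}+x_ve^{y_v}\big]+\sum_{u,v}k_{uv}x_ul_v(1+y_u-y_v),$$

where we used $e^t\ge1+t$. By (6),

$$\sum_{u,v}\gamma_{uv}x_ul_v(1+y_u-y_v)=\sum_v(p_vb_v-\iota l_v)+\iota\sum_v(l_v-x_v)y_v.$$

Let $\rho_v=\sum_u(\gamma_{uv}-k_{uv}+\gamma_{vu}-k_{vu})\le2\Delta$. Then $S-\sum_v(p_vb_v+\iota x_v)$ is at least

$$\sum_v\Big[(1-\delta)\iota l_v(e^{-y_v}-1+y_v)+\iota x_v(e^{y_v}-1-y_v)-C(\delta+\rho_v)(1+|y_v|)\Big].$$

By Lemma 1, the first two terms in each bracket sum to at least $c(e^{y_v}+e^{-y_v}-2)\ge cy_v^2$. Since $\delta+\rho_v$ is bounded, the bracket is at least $-C(\delta+\rho_v)$. Finally, $\sum_v\rho_v\le2\sum_{u,v\in U}(\gamma_{uv}-k_{uv})+4\Delta|V\setminus U|$. ∎

Fix a policy and divide time into windows of length $D\ge2(1+\Delta)$. We will bound the expected cost of each window separately. Shift one window to $[0,D]$ and put $a=\alpha/D$. Let $\mathcal F_0$ be generated by the seed and the entire path up to the start of the window.

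Let $\tau_v$ be the first time $t\ge0$ with $\chi_v(t)=1$, and put $U(t)=\{v:\tau_v>t\}$. We may assume that the expected cost of the window is at most $nDJ^*$, since otherwise there is nothing to prove. Then

$$\int_0^D\mathbb E\Big[|\chi(t)|+\sum_v\theta_v\Big]dt\le Cn\alpha D,\qquad\mathbb E|\chi(0)|\le\mathbb E|V\setminus U(D)|\le Cn\alpha D.\tag{8}$$

The first bound follows from $h=\iota^2/\alpha$ and (A). For the second, a node compromised at time $0$ stays so for one time unit with probability at least $e^{-\beta_+}$. This bounds $\mathbb E|\chi(0)|$, and the other nodes leave $U(t)$ at rate $\theta_v$.

By (7), $(1-p_v)\beta_v\ge(1-p_v)b_v$. To prove $J\ge J^*-\eta$, it therefore suffices to show, in each such window, that

$$\int_0^D\mathbb E\sum_v(p_v\beta_v+h\chi_v)\,dt\ge D\sum_v(p_vb_v+\iota x_v)-nD\eta.\tag{9}$$

### 4.2 Analyzing Centralized Policies

**Theorem 2.** *If (A) holds and $\sigma\le c$, then*

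$$J_{\rm cen}\ge J^*-C\mathcal I-C\sqrt\sigma\log(1/\sigma).$$

The controls may be correlated with the hidden states, so the equations for $\mathbb E\chi_v$ do not close. Instead we compare a path with the same path plus one undetected compromise. Every policy acts identically on the two.

*Proof.* *Step one: inserting a compromise.* Given $\mathcal F_0$, a path on $[0,t]$ has a density with respect to Lebesgue measure on its jump times and counting measure on its jump types. The density is the product of the rates of its jumps, times $\exp(-\int_0^t\text{total rate})$ [21, Ch. VI].

Let $\omega$ be a path with $v\in U(t)$, and let $0<s<t$. Let $\omega^{v,s}$ be the path in which $v$ is compromised on $[s,t]$ and everything else is unchanged. Both paths have the same detections, hence the same controls. The insertion raises $\theta_w$ by

$$g_{vw}=\gamma_{vw}(1-\theta_w)\le\gamma_{vw}.$$

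Let $L_w$ count the compromises of $w$. The density of $\omega^{v,s}$ divided by that of $\omega$ is

$$R_v(s,t)=\theta_v(s)\exp\Big(\int_s^t\Big[\theta_v-\beta_v-\sum_w(1-\chi_w)g_{vw}\Big]dt'\Big)\prod_w\ \prod_{\substack{\text{jumps of }L_w\\\text{in }(s,t]}}\Big(1+\frac{g_{vw}}{\theta_w}\Big),\tag{10}$$

with all quantities evaluated along $\omega$. Define $z_v(t)=\int_0^tR_v(s,t)\,ds$ for $t\le\tau_v$.

The map $(\omega,s)\mapsto\omega^{v,s}$ is injective and preserves the reference measure. Its image lies in $\{\chi_v(t)=1\}$. Hence every nonnegative functional $F$ of the path up to time $t$ satisfies

$$\mathbb E[\chi_v(t)F]\ge\mathbb E\Big[1_{v\in U(t)}\int_0^tR_v(s,t)F(\omega^{v,s})\,ds\Big].\tag{11}$$

In particular,

$$\mathbb E\chi_v(t)\ge\mathbb E\big[1_{v\in U(t)}z_v(t)\big].\tag{12}$$

*Step two: bounding the effort.* Before $\tau_v$, formula (10) gives $z_v(0)=0$ and

$$dz_v=\big(\theta_v+(\theta_v-\beta_v)z_v\big)dt+z_v(t-)\sum_w\frac{g_{vw}}{\theta_w}\big(dL_w-(1-\chi_w)\theta_w\,dt\big).$$

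The rates and jump factors are bounded, so $z_v$ has all moments and the stochastic integrals below have mean zero. By (12) and $\theta_v\le1$,

$$\mathbb Ez_v(D\wedge\tau_v)\le\int_0^D\mathbb E(\theta_v+\chi_v)\,dt.$$

Jensen's inequality and (8) then give

$$\sum_v\mathbb E\log\big(1+z_v(D\wedge\tau_v)/a\big)\le n\log(1+CD^2).\tag{13}$$

The function $y-\log(1+y)$ is increasing for $y\ge0$ and is at most $y^2/(1+y)$. The compensated jumps of $L_w$ therefore lower the drift of $\log(z_v+a)$ by at most

$$\frac{g_{vw}^2}{\theta_w+g_{vw}}\le\gamma_{vw}r_{vw}.$$

Thus this drift is at least $\theta_v/(z_v+a)-\beta_v-\sum_w\gamma_{vw}r_{vw}$. Integrate up to $D\wedge\tau_v$, multiply by $p_v$, and sum. With (13) we get

$$\int_0^D\mathbb E\sum_vp_v\beta_v\,dt\ge\int_0^D\mathbb E\sum_{v\in U(t)}\frac{p_v\theta_v}{z_v+a}\,dt-CnD\mathcal I-Cn\log D.\tag{14}$$

*Step three: replacing $\chi_u$ by $z_u$.* Let $u\ne v$ both lie in $U(t)$. We examine how (10) changes when $\omega$ is replaced by $\omega^{u,s'}$, for any $s'\in(0,t)$. The controls do not change, and each $\theta_w$ rises by at most $\gamma_{uw}$. Consequently:

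- The factor $\theta_v(s)$ grows by a factor of at most $1+\gamma_{uv}/\alpha$.
- The integrand in the exponent rises by at most $(2+\Delta)\sigma$. Here $\theta_v$ and the term $w=u$ contribute at most $\sigma$ each, and the other terms contribute at most $\sum_w\gamma_{vw}\gamma_{uw}\le\Delta\sigma$.
- The existing jump factors do not increase, because $(1-\theta_w)/\theta_w$ is decreasing in $\theta_w$.
- There is at most one new jump factor, at $u$, and it is at most $1+\gamma_{vu}/\alpha$.

It follows that $z_v(t;\omega^{u,s'})\le\Lambda_{uv}z_v(t;\omega)$, where

$$\Lambda_{uv}^{-1}=(1-r_{uv})(1-r_{vu})e^{-(2+\Delta)\sigma D}.$$

Apply (11) at node $u$ with $F=1_{v\in U(t)}\gamma_{uv}q_{uv}/(z_v+a)$, evaluated at time $t$. Since $q_{uv}$ does not depend on $\chi_u$,

$$\mathbb E\Big[1_{v\in U(t)}\frac{\gamma_{uv}q_{uv}\chi_u}{z_v+a}\Big]\ge\mathbb E\Big[1_{u,v\in U(t)}\frac{k_{uv}z_u}{z_v+a}\Big],\qquad k_{uv}=\frac{\gamma_{uv}q_{uv}}{\Lambda_{uv}}.\tag{15}$$

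By (1), $\gamma_{uv}-k_{uv}\le\gamma_{uv}(\theta_v+r_{uv}+r_{vu}+C\sigma D)$. Also, $r_{uv}$ is an increasing function of $\gamma_{uv}$, so

$$\gamma_{uv}r_{vu}+\gamma_{vu}r_{uv}\le\gamma_{uv}r_{uv}+\gamma_{vu}r_{vu}.$$

Together with (8), these bounds yield

$$\int_0^D\mathbb E\sum_{u,v}(\gamma_{uv}-k_{uv})\,dt\le CnD(\mathcal I+\sigma D).\tag{16}$$

*Step four: applying the dual bound.* By (1) and (15), inequality (14) remains true with $\theta_v$ replaced by $\alpha+\sum_{u\in U(t)}k_{uv}z_u$. Bound the damage from below by (12), and apply Lemma 2 to each path at each time with $U=U(t)$. By (8) and (16), we obtain (9) with

$$\eta=C\Big(\mathcal I+\sigma D+\frac{\log D}D\Big).$$

Take $D=\sigma^{-1/2}$. ∎

### 4.3 Analyzing Local Policies

For local policies the tracing index disappears from the bound.

**Theorem 3.** *If (A) holds and $\sigma\le c$, then*

$$J_{\rm loc}\ge J^*-C\,\frac{\log\log(1/\sigma)}{\log(1/\sigma)}.$$

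*Proof.* A subscript $0$ denotes conditioning on $\mathcal F_0$. Until its first detection in the window, node $v$ uses an $\mathcal F_0$-measurable rate $\tilde\beta_v(t)$. Thus

$$\mathbb E\beta_v(t)\ge\mathbb E\tilde\beta_v(t)-\beta_+\mathbb P(v\notin U(t)).\tag{17}$$

In this proof, let $z_v(t)$ be the conditional probability that $\chi_v(t)=1$ and that $v$ has had no detection in $(0,t]$. Then $z_v\le\mathbb E_0\chi_v$, and

$$z_v'=\mathbb E_0[1_{v\in U(t)}\theta_v]-\tilde\beta_vz_v\ge\alpha-\rho_v+(Kz)_v-\tilde\beta_vz_v,\tag{18}$$

where $\rho_v=\mathbb E_0[1_{v\notin U(t)}\bar\theta_v+\bar\theta_v^2]$. We show that $\rho_v\le a$ for most nodes.

Let $Y$ be the pure birth process on $\mathbb N^V$ with $Y(0)=\chi(0)$ and birth rate $\bar\theta_v(Y)$ at $v$. Since $\theta_v\le\bar\theta_v$, it can be coupled with $\chi$ so that $Y_v(t)\ge1_{v\notin U(t)}\ge\chi_v(t)$. By (8), $\sum_v\mathbb EY_v(D)\le n\alpha e^{CD}$. Moreover,

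$$Y(D)-\mathbb E_0Y(D)=\int_0^De^{K(D-t)}\,dM(t),$$

where the $M_u$ are orthogonal martingales with predictable variation rates $\bar\theta_u(Y)$. We have $\|K\|_2\le\Delta$, and every column of $K$ has squared Euclidean norm at most $\sigma\Delta$. Therefore

$$\sum_v\mathbb E\operatorname{Var}_0\bar\theta_v(Y(D))\le n\alpha\sigma e^{CD}.$$

Let $U'$ be the $\mathcal F_0$-measurable set of nodes satisfying

$$\mathbb E_0Y_v(D)+\mathbb E_0\bar\theta_v(Y(D))+\sigma^{-1}\operatorname{Var}_0\bar\theta_v(Y(D))\le\alpha\sigma^{-1/4}.$$

Markov's inequality gives $\mathbb E|V\setminus U'|\le n\sigma^{1/4}e^{CD}$. For $v\in U'$ and $t\le D$, we have $\mathbb E_0\bar\theta_v(\chi(t))^2\le2\alpha\sigma^{1/2}$ and $\mathbb P_0(v\notin U(t))\le\alpha\sigma^{-1/4}$. By Cauchy–Schwarz, $\rho_v\le4\alpha\sigma^{1/8}$.

Take $D=c_1\log(1/\sigma)$ with a small constant $c_1$. For $\sigma\le c$, we then have $\mathbb E|V\setminus U'|\le n/D$, and $\rho_v\le a$ on $U'$. Dividing (18) by $z_v+a$ and integrating gives, for $v\in U'$,

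$$\int_0^D\tilde\beta_v\,dt\ge\int_0^D\frac{\alpha-a+(Kz)_v}{z_v+a}\,dt-\log\big(1+z_v(D)/a\big).$$

By (8) and Jensen's inequality, the logarithms have expected sum at most $n\log(1+CD^2)$. Apply Lemma 2 with $U=U'$ and $k_{uv}=\gamma_{uv}$, and use (17) and (8). This proves (9) with $\eta=C(\alpha D+D^{-1}\log D)$, which gives the claim. ∎

## 5 Putting Shared Detections to Use

We now assume (A) and (B), and show that Theorem 2 is sharp in $\mathcal I$ up to a logarithmic factor.

### 5.1 Designing a Centralized Policy

**Lemma 3.** *For every $v$, we have $\iota\le b_v\le\iota+\Delta+\Delta^2/\iota$ and $x_vl_v=1$.*

*Proof.* If $b_v<\beta_+$, then (6) and (7) give $\iota^2/b_v^2\le p_v\le1$. Thus $b_v\ge\iota>\beta_-$ for every $v$, and (7) gives $p_v\ge1$ for every $v$.

Let $m$ be the largest entry of $x$ and $l$, say $m=x_v$. If $b_v=\beta_+$, then $m\le\iota/(\beta_+-\Delta)\le1$. Otherwise $p_v=1$, so $b_v\ge\iota/l_v=\iota m$ and $\iota m^2\le b_vm\le\iota+\Delta m$. In both cases $m\le1+\Delta/\iota$.

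Every node has $x_v\ge1$ or $l_v\ge1$, so (6) gives $b_v\le\iota+\Delta m$. Hence every $b_v$ lies strictly between $\beta_-$ and $\beta_+$, and $p_v=1$. ∎

By Lemma 3, there is a constant $\mu>0$ with $b_v\pm\mu\in[\beta_-,\beta_+]$ for all $v$. Put

$$\xi_v=\frac{\chi_v}{\varepsilon x_v}-1.$$

**Definition 2 (posterior switching policy).** Fix $P\ge1$ and $\kappa\in(0,1]$. Divide time into periods, each written as $[0,P+1)$.

1. Use the rates $b$ until time $P$.
2. At time $P$, compute $X_v=\mathbb E[\xi_v(P)\mid\mathcal G]$, where $\mathcal G$ is generated by all detections so far.
3. At each $v$, use the rate $b_v+\mu\operatorname{sign}X_v$ for a time $t_v=\kappa\min(1,|X_v|)$, and then return to $b_v$.

The conditional expectations depend only on the policy at earlier times, so the policy is well defined. We make no claim that they can be computed efficiently.

### 5.2 Analyzing the Centralized Policy

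**Theorem 4.** *If (A) and (B) hold, $\sigma\le c$ and $\mathcal I>0$, then*

$$J_{\rm cen}\le J^*-\frac{c\,\mathcal I}{\log(e+1/\mathcal I)}+C\sigma^{1/4}.$$

*Proof.* *Step one: the saving in one period.* Put $f_v=\beta_v-b_v$. By (6) and Lemma 3,

$$\frac d{dt}\sum_vl_v\mathbb E\chi_v\le\alpha\sum_vx_v-\iota\,\mathbb E|\chi|-\sum_v\frac{\mathbb E[f_v\chi_v]}{x_v}.$$

Divide by $\varepsilon$, average over time, and add the effort. This gives

$$J\le J^*-\liminf_{T\to\infty}\frac1{nT}\int_0^T\sum_v\mathbb E[f_v\xi_v]\,dt.\tag{19}$$

Let $\Psi(y)=\min(y^2,|y|)$. Given $\mathcal G$, the controls on $[P,P+1)$ are deterministic. The vector $\pi(t)=\mathbb E[\chi(P+t)\mid\mathcal G]$ satisfies $-\beta_+\pi\le\pi'\le\alpha\mathbf 1+K\pi$. Hence $\pi(t)\le e^K(\pi(0)+\alpha\mathbf 1)$ for $t\le1$. Since $|y|\le1+\Psi(y)$,

$$\frac{|\pi_v'(t)|}{\varepsilon x_v}\le C\big(1+(Q\Psi(X))_v\big),\qquad Q=e^K+Ke^K,$$

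where $\Psi$ acts entrywise. The matrix $Q$ has row and column sums at most $C$.

We have $t_v|X_v|=\kappa\Psi(X_v)$ and $t_v^2\le\kappa^2\min(1,\Psi(X_v))$. For a small constant $\kappa$, it follows that

$$\int_P^{P+1}\sum_v\mathbb E[f_v\xi_v]\,dt\ge(\mu\kappa-C\kappa^2)\sum_v\mathbb E\Psi(X_v)\ge c\sum_v\mathbb E\Psi(X_v).\tag{20}$$

If $|\varphi|\le1$, then $\Psi(y)\ge\varphi y-\varphi^2/4$. Thus every $\mathcal G$-measurable $\varphi_v\in[-1,1]$ satisfies

$$\mathbb E\Psi(X_v)\ge\mathbb E\big[\varphi_v\xi_v(P)-\varphi_v^2/4\big].\tag{21}$$

We will find a good $\varphi_v$ in a branching process and then transfer it to $\chi$.

*Step two: a branching process.* Put $A=K-B$. Lemma 1 and (6) give $Ax\le-cx$ and $A^{\mathsf T}l\le-cl$. Since $e^{At}$ is nonnegative,

$$\|e^{At}\|\le Ce^{-ct}\tag{22}$$

in the $\ell^\infty$ and $\ell^1$ operator norms, and hence in the $\ell^2$ norm.

Consider independent particles. A particle at $u$ dies at rate $b_u$ and produces a child at $v$ at rate $\gamma_{uv}$. Immigrants arrive at each node at rate $\alpha$ during $[0,P]$. Let $Y_v(t)$ count the particles at $v$, starting from $Y(0)=0$. Let $\tilde N_u$ count the deaths at $u$ in $(P-1,P]$.

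We have $\mathbb EY(t)\le\varepsilon x$ and $Y(t)-\mathbb EY(t)=\int_0^te^{A(t-s)}dM(s)$. Here the $M_v$ are orthogonal martingales with expected variation rates at most $C\alpha$. Also, $\tilde N_u$ equals $\int_{P-1}^Pb_uY_u\,dt$ plus a martingale increment, and these increments are orthogonal with variance at most $C\alpha$. By (22), every deterministic vector $y$ satisfies

$$\operatorname{Var}(y^{\mathsf T}Y(t))+\operatorname{Var}(y^{\mathsf T}\tilde N)\le C\alpha\|y\|_2^2.\tag{23}$$

A *family* $F$ is an immigrant together with all its descendants. We claim that its size satisfies $\mathbb E|F|^3\le C$, wherever it starts. Adding one generation transforms the vector of moments $\mathbb Ee^{\lambda'|F|}$, indexed by the starting node, by the increasing map

$$m\mapsto\Big(\frac{e^{\lambda'}b_v}{b_v-\sum_w\gamma_{vw}(m_w-1)}\Big)_v.$$

At $m=\mathbf 1+\lambda l$, entry $v$ of the image is $e^{\lambda'}/(1-\lambda l_v+\lambda\iota/b_v)$. This is at most $1+\lambda l_v$ if first $\lambda$ and then $\lambda'$ are chosen as small positive constants. Induction on the number of generations bounds the exponential moment and proves the claim.

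The families form a Poisson process $\Pi$ whose intensity $\nu$ has mass $n\alpha P$. We use the Mecke formula [22, Theorem 4.1], which states that for nonnegative $H$,

$$\mathbb E\sum_{F\in\Pi}H(F,\Pi)=\int\mathbb EH(F,\Pi+\delta_F)\,\nu(dF).$$

Below, $Y_v$ without a time argument means $Y_v(P)$, and $[F]$ denotes the contribution of the family $F$ to a quantity.

*Step three: the signal in the neighbors' detections.* Put

$$\tilde S_v=\sum_ur_{uv}\tilde N_u,\qquad I_v=\sum_u\gamma_{uv}r_{uv},\qquad m_v=\mathbb Ee^{-\tilde S_v}.$$

Since $\alpha r_{uv}\le\gamma_{uv}$, we have $\mathbb E\tilde S_v\le C$, so $m_v\ge c$. By (23), $\operatorname{Var}e^{-\tilde S_v}\le\operatorname{Var}\tilde S_v\le CI_v$. The Mecke formula gives

$$\mathbb E\big[Y_v(m_v-e^{-\tilde S_v})\big]=m_v\int Y_v[F]\big(1-e^{-\tilde S_v[F]}\big)\,\nu(dF).$$

Consider the families whose immigrant arrives at $u$ during $(P-1,P-\frac12]$, lives for a time in $[\frac14,\frac12]$, and has a child at $v$ that survives until $P$. They have $\nu$-measure at least $c\alpha\gamma_{uv}$, and on them the integrand is at least $r_{uv}/2$. These sets are disjoint for different $u$, so the expectation is at least $c\alpha I_v$.

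The variable $\tilde\varphi_v=\kappa'(m_v-e^{-\tilde S_v})$ has mean zero. For a small constant $\kappa'\in(0,1]$, we conclude that

$$\mathbb E\Big[\tilde\varphi_v\Big(\frac{Y_v}{\varepsilon x_v}-1\Big)-\frac{\tilde\varphi_v^2}4\Big]\ge(c\kappa'-C\kappa'^2)I_v\ge cI_v.\tag{24}$$

*Step four: coupling with the exact process.* By (22) and the linear upper bound on $\frac d{dt}\mathbb E\chi$,

$$\mathbb E|\chi(P+1)|\le Ce^{-cP}\,\mathbb E|\chi(0)|+Cn\alpha.$$

If $P$ exceeds a large constant, all sufficiently late periods therefore have $\mathbb E|\chi(0)|\le Cn\alpha$. Fix such a period.

Let $Y^\circ$ be a second particle population, started from $\chi(0)$, with no immigration and independent of $Y$. By (22), $\sum_v\mathbb EY_v^\circ(t)\le Cn\alpha e^{-ct}$. Call its initial particles *real*, and let $\chi$ count the real particles. When a new particle of either population appears at $v$, declare it real with probability

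$$\frac{(1-\chi_v)\theta_v(\chi)}{\bar\theta_v(Y+Y^\circ)}\le1,$$

evaluated just before it appears. Otherwise call it a *ghost*. Then $\chi$ has the correct transition rates on $[0,P]$, and detections are the deaths of real particles.

The expected ghost counts $g=\mathbb E(Y+Y^\circ-\chi)$ satisfy $g(0)=0$ and

$$g_v'\le(Ag)_v+\mathbb E\big[\bar\theta_v(\chi)\chi_v+\bar\theta_v(\chi)^2\big].\tag{25}$$

At every time, $\chi\le Y+Y^\circ$ and $\bar\theta_v(\chi)\le\bar\theta_v(Y)+\min(\Delta,(KY^\circ)_v)$. So the last expectation in (25) is at most

$$\mathbb E\big[\bar\theta_v(Y(t))\big(Y_v(t)+Y_v^\circ(t)\big)+2\bar\theta_v(Y(t))^2+C(KY^\circ(t))_v\big].$$

By (23), $\mathbb E\bar\theta_v(Y(t))^2\le C\alpha\sigma$ and $\mathbb EY_v(t)^2\le C\alpha$. By Cauchy–Schwarz and the independence of $Y$ and $Y^\circ$, these terms sum over $v$ to at most $Cn\alpha(\sqrt\sigma+e^{-ct})$.

Now use (22) in (25), decreasing $c$ if necessary, and put $\delta=\sqrt\sigma+e^{-cP}$. At each time in $[P-1,P]$, the expected number of ghosts and of particles of $Y^\circ$ is at most $Cn\alpha\delta$. The same bound holds for their deaths during this interval.

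*Step five: transferring the signal.* Let $N_u$ count the detections at $u$ in $(P-1,P]$, and put

$$\varphi_v=\kappa'\Big(m_v-\exp\Big(-\sum_ur_{uv}N_u\Big)\Big).$$

This variable is $\mathcal G$-measurable and lies in $[-1,1]$. We have $|N_u-\tilde N_u|\le N_u^\circ+N_u^{\rm g}$, where $N_u^\circ$ counts the deaths at $u$ in $Y^\circ$ during the same interval and $N_u^{\rm g}\le\tilde N_u$ counts those of ghosts in $Y$.

Put $W_u=\sum_vr_{uv}Y_v$, so that $\mathbb EW_u^2\le C$ by (23). Summed over $v$, the right side of (21) differs from the left side of (24) by at most

$$\frac C\alpha\sum_v\mathbb E|\chi_v(P)-Y_v|+\frac C\alpha\sum_u\mathbb E\big[(N_u^\circ+N_u^{\rm g})(\Delta+W_u)\big].\tag{26}$$

By step four and the independence of $N_u^\circ$ and $W_u$, all terms other than those containing $N_u^{\rm g}W_u$ total at most $Cn\delta$. For the remaining terms, the Mecke formula gives

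$$\sum_u\mathbb E[\tilde N_uW_u^2]=\sum_u\int\tilde N_u[F]\,\mathbb E(W_u+W_u[F])^2\,\nu(dF)\le C\int|F|^3\,\nu(dF)\le Cn\alpha P.$$

By Cauchy–Schwarz,

$$\sum_u\mathbb E[N_u^{\rm g}W_u]\le\Big(\sum_u\mathbb EN_u^{\rm g}\Big)^{1/2}\Big(\sum_u\mathbb E[\tilde N_uW_u^2]\Big)^{1/2}\le Cn\alpha\sqrt{P\delta}.$$

Hence (26) is at most $Cn\sqrt{P\delta}$. Since $\sum_vI_v=n\mathcal I$, combining (19), (20), (21) and (24) gives

$$J\le J^*-\frac{c\,\mathcal I-C\sqrt P\,\big(\sigma^{1/4}+e^{-cP}\big)}{P+1}.$$

Take $P=C_1\log(e+1/\mathcal I)$. For a large constant $C_1$, the exponential term is at most half of $c\,\mathcal I$. The theorem follows. ∎

Combining (3) with Theorems 1–4 gives the characterization announced in the introduction.

**Corollary 1.** *Fix $\beta_-,\beta_+,\iota,\Delta$ satisfying (B). Take any sequence of networks satisfying (A), with $h=\iota^2/\alpha$ and $\sigma\to0$. Then $J^*-J_{\rm loc}\to0$, and*

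$$J_{\rm loc}-J_{\rm cen}\to0\quad\text{if and only if}\quad\mathcal I\to0.$$

*If the attack rates are symmetric, the rule of Definition 1 is asymptotically optimal among local policies. It is then asymptotically optimal among centralized policies if and only if $\mathcal I\to0$.*

## 6 Conclusion

For small attack rates and under (A), we determined the asymptotically least cost of defending the exact stochastic dynamics without communication. Under (B) as well, the tracing index determines the value of sharing detections, up to a logarithmic factor and vanishing errors. When the index tends to zero, constant rates computed from the probability-state model are asymptotically optimal among all policies driven by detections. On symmetric networks, nodes can reach this cost by counting their own detections.

Several questions remain open. Can the logarithm in Theorem 4 be removed, or the slow error term in Theorem 3 improved? What replaces $J^*$ on sparse networks with large push-based rates? How much must a node know about a directed network to attain $J^*$? Does a similar index govern the switching of preventive defenses?
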